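# The price of updating online: a joint spectral radius threshold for the moments of TD(λ) in Markov jump linear systems

Claude

*Autonomous unpublished manuscript*

***Abstract*— Online TD(λ) evaluates a fixed, mean square stabilizing gain of a Markov jump linear system (MJLS) by correcting its estimate at every transition, whereas offline TD(λ) waits until the episode ends. This paper determines what the immediate correction costs in mean square. We assume an irreducible chain, traces restarted at the first visit to each mode, and episode lengths independent of the chain. The answer depends on $\lambda\hat\rho^2$, where $\hat\rho$ is the joint spectral radius of the closed loop along admissible paths. For episodes of length $K$, the critical constant stepsize is $\max(1,\lambda\hat\rho^2)^{-K}e^{o(K)}$. For random lengths with exponential upper and lower bounds on their law, the method converges in mean square for all sufficiently small Robbins–Monro stepsizes if and only if $\lambda\hat\rho^2\le1$. This property is undecidable. Above the threshold, for almost all stepsizes and initial estimates, the iterates have no finite moment of any positive order, even when the offline method converges in mean square. A simple guard recovers the offline guarantee.**

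***Index Terms*— Markov jump linear systems, reinforcement learning, joint spectral radius, heavy tails.**

## I. Introduction

A system subject to faults can be stable on average even though some sequences of faults make its state grow. Mean square design accepts such sequences because they are improbable. A learning algorithm that multiplies closed-loop matrices along sampled sequences meets them too, and it need not be equally tolerant.

Markov jump linear systems (MJLS) are the standard setting for this kind of design [3]. When their parameters are unknown, the quadratic control problem has been approached through identification [4], policy optimization [5] and temporal differences [1], [2].

The closest works are the last two. Costa and Aya [2] introduced an offline TD(λ) method, which converges under a fourth-moment condition, $\lambda^2r_\sigma(\mathcal H)<1$. Beirigo, Todorov and Barreto [1] proposed its online form and stated that it converges almost surely under the same condition, for episode lengths with exponential tails. Their experiments favor the online form. The equivalence is familiar from Markov decision processes, where the two forms differ by a term of second order in the stepsize [6], [7].

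We ask whether the equivalence holds in mean square, which is the sense in which the plant itself is judged. It does not. For a fixed stabilizing gain and an irreducible chain, under the sampling assumptions of Section II, the online method obeys a worst-case criterion, $\lambda\hat\rho^2\le1$, in which the sizes of the positive transition probabilities play no role. Every mean square stable loop with $\hat\rho>1$ has an interval of values of $\lambda$ that satisfy the condition of [1], [2] and violate this one.

Exact moment recursions for TD learning with finite-state data were obtained in [8]. Moment and tail bounds for stochastic approximation with unbounded noise appear in [9], [10], and almost sure convergence under weak moment assumptions in [11]. The sensitivity of conventional online TD(λ) to its stepsize is discussed in [12], and Yu [13] showed that an expanding cycle can make off-policy traces unbounded. To our knowledge, none of these gives an exact moment criterion for the algorithm of [1], or a separation of this kind from its offline form. Our main tool is a telescoping identity for the traces of the update operators. It rules out cancellations without any invertibility, positivity or irreducibility assumption on the closed-loop matrices.

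Section II fixes the notation and describes the algorithms. Section III states and proves the results. Sections IV and V contain examples, and Section VI concludes.

## II. Preliminaries

Let $\theta$ be a Markov chain on $\{1,\dots,N\}$ with transition matrix $P=[p_{ij}]$. A gain is fixed throughout, and $A_i\in\mathbb R^{n\times n}$ and $G_i\succeq0$ denote the *closed-loop* dynamics and cost matrices. The space $\mathbb H$ of $N$-tuples of symmetric $n\times n$ matrices has dimension $d=Nn(n+1)/2$ and norm $\|Y\|=\max_i\|Y_i\|$. Spectral radii are written $r_\sigma$. Put

$$\mathcal E_i(Y)=\sum_jp_{ij}Y_j,\qquad \mathcal T(Y)_i=\sum_jp_{ij}A_j'Y_jA_j .$$

A *path* of length $l$ is a sequence $w=(i_0,\dots,i_l)$ whose transitions have positive probability. We set $A_w=A_{i_l}\cdots A_{i_1}$, with $A_w=I$ if $l=0$. Positive constants $c,C,D$ may change from line to line.

### A. Average and worst-case growth

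Mean square stability (MSS) of $x^{k+1}=A_{\theta^k}x^k$ is equivalent to the existence of $V\succ0$ and $\alpha<1$ with $\mathcal T(V)\preceq\alpha V$ [3, Ch. 3]. For the random path $w=(\theta^0,\dots,\theta^l)$,

$$\mathbb E[A_w'Y_{\theta^l}A_w\mid\theta^0=i]=\mathcal T^l(Y)_i,\qquad\text{so}\qquad \mathbb E\|A_w\|^2\le C\alpha^l. \tag{1}$$

Under MSS, the equations $X_i=G_i+A_i'\mathcal E_i(X)A_i$ have a unique solution. The quantity to be learned is $Y^*=\mathcal E(X)$.

The operator $\mathcal H$ of [1, (23)] is the second-moment operator of the matrices $A_i\otimes A_i$. Hence

$$r_\sigma(\mathcal H)=\lim_{l\to\infty}\Big(\max_i\mathbb E\big[\|A_w\|^4\mid\theta^0=i\big]\Big)^{1/l}. \tag{2}$$

*Definition 1:* The *joint spectral radius* of the loop is $\hat\rho=\lim_l\max_w\|A_w\|^{1/l}$, the maximum being over paths of length $l$. ▽

*Lemma 1:* (i) $\hat\rho$ is the supremum of $r_\sigma(A_w)^{1/l}$ over closed paths $w$, where $l\ge1$ is the length of $w$. (ii) If $\hat\rho>0$, every path of length $l$ satisfies $\|A_w\|\le C(l+1)^D\hat\rho^{\,l}$.

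*Proof:* Both facts are known; see [14] for (i). Let $E_{ji}$ be the $N\times N$ matrix units, and consider the family of matrices $E_{ji}\otimes A_j$ with $p_{ij}>0$. Its nonzero products have the form $E_{i_li_0}\otimes A_w$, and are nilpotent unless $w$ is closed. So (i) is the Berger–Wang theorem [15] for this family.

Any finite family has a common block triangular form with irreducible diagonal blocks, and the products of length $l$ of each block are $O(\hat\rho^{\,l})$ [16, Ch. 2]. Expanding a block triangular product gives (ii). ■

### B. The algorithms

*Assumption 1:* $P$ is irreducible, the loop is MSS, and $0<\lambda\le1$. Episodes are independent and identically distributed. Each consists of a trajectory $\theta^0,\dots,\theta^K$, where $\theta^0$ has a fixed law $\mu$ of full support and $K\ge1$ is independent of the chain. ▽

Two kinds of length are considered.

- **(F)** $K$ is fixed, as in Algorithm 1 of [1].
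- **(R)** $q_1^k\le\mathbb P(K=k)\le Cq_2^k$ for all $k\ge1$, with $0<q_1\le q_2<1$. This is the exponential tail hypothesis of [1] together with a lower bound. Geometric lengths qualify.

Let $k_i$ be the first visit to mode $i$ in an episode. For $k\ge k_i$, put

$$e_i^k=\lambda^{k-k_i},\qquad \Upsilon_i^k=A_{(\theta^{k_i},\dots,\theta^k)}.$$

For $k<k_i$, put $e_i^k=0$. Episode $t\ge1$ starts from $Y^{t,0}=Y^{t-1}$ and performs, for $k=0,\dots,K-1$ and $j=\theta^{k+1}$,

$$Y_i^{t,k+1}=Y_i^{t,k}+\gamma_te_i^k\,(\Upsilon_i^k)'\big(G_j+A_j'Y_j^{t,s(k)}A_j-Y_{\theta^k}^{t,s(k)}\big)\Upsilon_i^k . \tag{3}$$

It returns $Y^t=Y^{t,K}$. The *online* scheme has $s(k)=k$, and the *offline* scheme has $s(k)=0$.

We add a third scheme. Define

$$\beta_k=\sum_ie_i^k\big(\|\Upsilon_i^k\|^2+\|\Upsilon_i^{k+1}\|^2\big),\qquad B=\sum_{k<K}\beta_k,$$

and let $\tau$ be the largest $k\le K$ with $\gamma_t(\beta_0+\dots+\beta_{k-1})\le1$. The *guarded* scheme has $s(k)=\min(k,\tau)$. It updates at every transition and requires no knowledge of $P$.

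Stepsizes $\gamma_t>0$ are called *Robbins–Monro* if $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$.

*Remark 1:* As printed, [1, (18)] starts every product $\Upsilon_i^k$ at time $0$. We restart it at $k_i$, so that component $i$ receives the TD(λ) update of a trajectory issued from $i$. Our stability and convergence statements use this convention. The negative results, Theorems 1(b) and 2(b), hold under either convention with the same proofs.

## III. Problem Statement and Main Results

*Problem 1:* For which $\lambda$ does the online scheme retain the mean square behavior of the offline scheme? ▽

*Definition 2:* A constant stepsize is *stable* if any two runs fed with the same episodes satisfy $\mathbb E\|Y^t-\tilde Y^t\|^2\to0$. Under (F), the *critical stepsize* $\gamma_K^*$ is the supremum of the $g\le1$ such that every stepsize in $(0,g)$ is stable. ▽

Write $\Lambda=\max(1,\lambda\hat\rho^2)$.

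*Theorem 1:* Under Assumption 1 and (F), the online scheme satisfies

$$\lim_{K\to\infty}(\gamma_K^*)^{1/K}=1/\Lambda .$$

More precisely:

(a) Every $\gamma\le cK^{-D}\Lambda^{-K}$ is stable, with $c,D$ independent of $K$.

(b) If $1<\Lambda_1<\Lambda$ and $K$ is large, every $\gamma\ge\Lambda_1^{-K}$ is unstable, except in a set whose measure under $d\gamma/\gamma$ is at most $\pi^2d/(3\sqrt K)$.

*Theorem 2:* Under Assumption 1 and (R), the online scheme behaves as follows.

(a) Let $\lambda\hat\rho^2\le1$. For each $p\ge2$ there is $\bar\gamma>0$ such that $\mathbb E\|Y^t-Y^*\|^p\to0$ for every $Y^0$ and all Robbins–Monro stepsizes bounded by $\bar\gamma$.

(b) Let $\lambda\hat\rho^2>1$. There is a Lebesgue null set $\Gamma$ with the following property. If no $\gamma_t$ lies in $\Gamma$, then for every $G$ and almost every $Y^0$, and also for every $Y^0$ and almost every $G$,

$$e^{-C_t\sqrt{\log x}}\le\mathbb P(\|Y^t\|>x)\le e^{-c_t\sqrt{\log x}} \tag{4}$$

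for each $t\ge2$ and all large $x$, with constants $c_t,C_t>0$. In particular, $\mathbb E\|Y^t\|^p=\infty$ for every $p>0$.

The second alternative in (b) covers the initialization $Y^0=0$ used in [1]. Some exception is needed, since $G=0$ and $Y^0=0$ give $Y^t\equiv0$.

*Theorem 3:* Under Assumption 1, suppose that $\lambda^2r_\sigma(\mathcal H)<1$. Then the offline and guarded schemes converge in mean square to $Y^*$ for all Robbins–Monro stepsizes, under either (F) or (R). Under (F), their critical stepsizes are bounded away from zero uniformly in $K$.

The offline part of Theorem 3 is a routine counterpart of [2], included for comparison.

*Corollary 1:* Under Assumption 1, let $\hat\rho>1$ and $\hat\rho^{-2}<\lambda\le\hat\rho^{-1}$. Then $\lambda^2r_\sigma(\mathcal H)<1<\lambda\hat\rho^2$, so Theorems 1(b), 2(b) and 3 all apply in their respective settings.

*Corollary 2:* Under Assumption 1 and (R), the following property is equivalent to $\lambda\hat\rho^2\le1$: for some $\bar\gamma>0$, the online scheme converges in mean square from every $Y^0$, for all Robbins–Monro stepsizes bounded by $\bar\gamma$. No algorithm decides this property from rational data, even when $N=3$, $\lambda=1/4$ and $r_\sigma(\mathcal H)<1$.

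### A. The error over one episode

Consider an episode with stepsize $\gamma$, and let $\xi^k=Y^{t,k}-Y^*$. Then (3) reads $\xi^{k+1}=\xi^k+\gamma(M_k\xi^{s(k)}+b_k)$, where

$$(M_k\xi)_i=e_i^k\big[(\Upsilon_i^{k+1})'\xi_{\theta^{k+1}}\Upsilon_i^{k+1}-(\Upsilon_i^k)'\xi_{\theta^k}\Upsilon_i^k\big], \tag{5}$$

$$(b_k)_i=e_i^k(\Upsilon_i^k)'\big[X_{\theta^{k+1}}-\mathcal E_{\theta^k}(X)\big]\Upsilon_i^k .$$

We have $\|M_k\|\le\beta_k$ and $\|b_k\|\le C\beta_k$. Put $M=\sum_{k<K}M_k$ and $b=\sum_{k<K}b_k$. As in [6], we split the increment $\Delta=\xi^K-\xi^0$ into its offline part and a remainder:

$$\Delta=\gamma(M\xi^0+b)+R,\qquad R=\gamma\sum_{k<K}M_k(\xi^{s(k)}-\xi^0). \tag{6}$$

Let $\Phi_{k,j}=(I+\gamma M_{k-1})\cdots(I+\gamma M_j)$, with $\Phi_{k,k}=I$. As long as the updates are online,

$$\xi^k-\xi^0=\gamma\sum_{j<k}\Phi_{k,j+1}(M_j\xi^0+b_j). \tag{7}$$

We use three bounds on $B$, with constants independent of the law of $K$:

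$$\mathbb EB\le C,\qquad B\le CK^D\Lambda^K,\qquad \mathbb EB^2\le C\ \text{ if }\lambda^2r_\sigma(\mathcal H)<1. \tag{8}$$

The first follows from (1) and the strong Markov property at each $k_i$. The second follows from Lemma 1(ii), and is immediate when $\hat\rho=0$. The third follows from (2), the strong Markov property and Minkowski's inequality.

*Lemma 2:* There is a Euclidean norm $|\cdot|$ on $\mathbb H$ with the following property. Let $p\ge2$ and $\xi\in\mathbb H$, and let $\Delta=\gamma(M\xi+b)+R$ satisfy

$$\mathbb E\|R\|\le\sigma\gamma^2(1+\|\xi\|),\qquad \mathbb E\|\Delta\|^r\le\sigma\gamma^2(1+\|\xi\|)^r\quad(r=2,p).$$

Then

$$\mathbb E|\xi+\Delta|^p\le(1-c\gamma)|\xi|^p+C\sigma\gamma^2(1+|\xi|^p). \tag{9}$$

The same holds with $b$ deleted. Neither $c,C$ nor the constants relating $|\cdot|$ to $\|\cdot\|$ depend on the law of $K$.

*Proof:* Each $b_k$ has zero conditional mean given $\theta^0,\dots,\theta^k$ and $K$, so $\mathbb Eb=0$. Let $\bar M=\mathbb EM$ and $a_{i,l}=\lambda^l\,\mathbb P(k_i+l<K)$. This sequence decreases to zero in $l$, and $a_{i,0}\ge\mu_i$. By (1) and summation by parts,

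$$(\bar M\xi)_i=\sum_{l\ge0}a_{i,l}\big(\mathcal T^{l+1}\xi-\mathcal T^l\xi\big)_i=-a_{i,0}\xi_i+\sum_{l\ge1}(a_{i,l-1}-a_{i,l})(\mathcal T^l\xi)_i .$$

For $0\le h\le1$, the map $I+h\bar M$ therefore preserves the semidefinite order, and

$$(I+h\bar M)V\preceq(1-c_0h)V,\qquad c_0=(1-\alpha)\min_i\mu_i .$$

In the norm $\min\{a:-aV\preceq\xi\preceq aV\}$, it follows that $\bar M$ has norm at most $2$ and $e^{u\bar M}$ has norm at most $e^{-c_0u}$ for $u\ge0$.

Let $\|\cdot\|_F$ be the Frobenius norm, and define $|\xi|^2=\int_0^\infty\|e^{u\bar M}\xi\|_F^2\,du$. The preceding bounds make this norm uniformly equivalent to $\|\cdot\|$. Its inner product satisfies $2\langle\xi,\bar M\xi\rangle=-\|\xi\|_F^2$. Taking expectations in

$$|\xi+\Delta|^p\le|\xi|^p+p|\xi|^{p-2}\langle\xi,\Delta\rangle+C\big(|\xi|^{p-2}|\Delta|^2+|\Delta|^p\big)$$

gives (9). ■

Suppose that (9) holds at every episode with the same $\sigma$. Then $v_t=\mathbb E|Y^t-Y^*|^p$ is finite and satisfies $v_t\le(1-c\gamma_t+C\sigma\gamma_t^2)v_{t-1}+C\sigma\gamma_t^2$. For Robbins–Monro stepsizes this implies $v_t\to0$.

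### B. Stability and convergence

*Proof of Theorem 3:* In the guarded scheme, $\|\Phi_{k,j}\|\le e$ for $j\le k\le\tau$. By (7),

$$\|\xi^{s(k)}-\xi^0\|\le C\min(1,\gamma B)(1+\|\xi^0\|).$$

Hence (6) gives

$$\|R\|\le C\gamma^2B^2(1+\|\xi^0\|),\qquad\|\Delta\|\le C\gamma B(1+\|\xi^0\|).$$

The same bounds hold offline, where $R=0$. Lemma 2 applies with $p=2$ and $\sigma=C\,\mathbb EB^2$, and (8) yields convergence.

Since $\tau$ does not depend on the estimate, the difference of two runs obeys the same linear recursion with $b_k=0$. Applying (9) to unit vectors shows that one episode multiplies its mean square norm by at most $1-c\gamma+C\gamma^2\mathbb EB^2$. Thus, for both schemes,

$$\gamma\,\mathbb EB^2\le c'\quad\Longrightarrow\quad\gamma\text{ is stable}, \tag{10}$$

with $c'>0$ independent of $K$. The last claim follows from (8). ■

*Proof of Theorem 1(a):* Let $\bar B=CK^D\Lambda^K$ be the bound in (8). If $\gamma\bar B\le1$, the guard never acts, and the online and guarded schemes coincide. Moreover, $\mathbb EB^2\le\bar B\,\mathbb EB\le C\bar B$. Apply (10). ■

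At the boundary $\lambda\hat\rho^2=1$, the norms $\|M_k\|$ may grow polynomially. Bounding the factors of $\Phi_{k,j}$ separately is then too crude for Theorem 2(a). We use instead a norm of Rota–Strang type [17], adapted to the episode length.

*Lemma 3:* If $\lambda\hat\rho^2\le1$, then $\|\Phi_{k,j}\|\le CK^De^{6\gamma K/\lambda}$ for $j\le k\le K$.

*Proof:* Put $\zeta=\lambda/(1+1/K)$ and

$$\|\xi\|_K=\sup_{w=(i_0,\dots,i_l)}\zeta^l\,\|A_w'\xi_{i_l}A_w\| ,$$

the supremum being over all paths. Paths of length zero give $\|\xi\|\le\|\xi\|_K$. By Lemma 1(ii),

$$\|\xi\|_K\le C\sup_l\,(l+1)^D(1+1/K)^{-l}\,\|\xi\|\le CK^D\|\xi\| .$$

Take $k<K$, a mode $i$ with $m=k-k_i\ge0$, and a path $w$ of length $l$ ending at $i$. Appending the piece of the episode from $k_i$ to $k$, or to $k+1$, produces a path of length $l+m$, or $l+m+1$. Hence (5) gives

$$\zeta^l\|A_w'(M_k\xi)_iA_w\|\le\lambda^m(\zeta^{-m-1}+\zeta^{-m})\|\xi\|_K\le\frac{2e}{\lambda}\|\xi\|_K .$$

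So every factor $I+\gamma M_k$ has $\|\cdot\|_K$-norm at most $1+6\gamma/\lambda$. Multiply these bounds and change norms once. ■

*Proof of Theorem 2(a):* For $\gamma\le1$, Lemma 3 and (6)–(8) give

$$\|R\|\le\gamma^2Z(1+\|\xi^0\|),\qquad\|\Delta\|\le\gamma Z(1+\|\xi^0\|),$$

where $Z=CK^De^{6\gamma K/\lambda}$. Choose $\bar\gamma\le1$ with $q_2e^{6p\bar\gamma/\lambda}<1$. Then $\mathbb EZ^p$ is bounded uniformly in $\gamma\le\bar\gamma$, and Lemma 2 applies. ■

### C. Instability and loss of moments

Large factors need not have a large product. The next lemma excludes such cancellation by estimating determinants.

*Lemma 4:* Let $1<\Lambda_1<\Lambda$. There are a periodic infinite path, a constant $c>0$, and functions $L_K:(0,\infty)\to[0,\infty]$, nondecreasing in $K$, such that

$$\int_0^\infty L_K(\gamma)\frac{d\gamma}{\gamma}\le\frac{\pi^2}{3}dK \tag{11}$$

and, along that path, for all large $K$ and all $\gamma\ge\Lambda_1^{-K}$,

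$$\log|\det\Phi_{K,0}|\ge cK^2-L_K(\gamma). \tag{12}$$

*Proof:* By Lemma 1(i), there is a closed path $w$ of length $\ell$ with

$$\Lambda_0:=\lambda\,r_\sigma(A_w)^{2/\ell}>\Lambda_1 .$$

Let $\theta$ repeat $w$ forever.

*Step 1: the traces telescope.* Let $\chi(U)$ be the trace of the map $S\mapsto U'SU$ on symmetric matrices, and put

$$s_k=e^k_{\theta^k}\,\chi(\Upsilon^k_{\theta^k}).$$

For $k\ge\ell$, the mode $\theta^{k+1}$ has already been visited by time $k$. In (5), the first term contributes to the trace of $M_k$ only through $i=\theta^{k+1}$, and the second only through $i=\theta^k$. Therefore $\operatorname{tr}M_k=\lambda^{-1}s_{k+1}-s_k$. Since $\lambda\le1$,

$$|s_{k+1}|\le|s_k|+|\operatorname{tr}M_k|,\qquad k\ge\ell. \tag{13}$$

*Step 2: large eigenvalues occur with bounded gaps.* Let $z_1,\dots,z_r$ be the distinct nonzero eigenvalues of $S\mapsto\lambda^\ell A_w'SA_w$, with multiplicities $n_a\ge1$. These are $\lambda^\ell$ times products of two eigenvalues of $A_w$, so their largest modulus is $\Lambda_0^\ell$. For $m\ge1$ we have $s_{m\ell}=\sum_an_az_a^m$. The Vandermonde matrix of the $z_a$ is invertible, so for some $c_1>0$,

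$$|s_{m\ell}|\le d\Lambda_0^{m\ell},\qquad\max_{m\le m'<m+r}|s_{m'\ell}|\ge c_1\Lambda_0^{m\ell}.$$

Choose an integer $h\ge1$ with $c_1\Lambda_0^{h\ell}\ge d+1$, and let $J=(h+r)\ell$. For each integer $u\ge1$, we have $|s_{uJ}|\le d\Lambda_0^{uJ}$. On the other hand, some index $k'$ in the window $[uJ,(u+1)J)$ has $|s_{k'}|\ge(d+1)\Lambda_0^{uJ}$. By (13), the numbers $|\operatorname{tr}M_k|$ in this window add up to at least $\Lambda_0^{uJ}$. The window therefore contains a $k$ with

$$r_\sigma(M_k)\ge\Lambda_0^{uJ}/(Jd). \tag{14}$$

*Step 3: nearly singular factors cost little.* Let $\psi(x)=-\log(1-\min(x,1/x))$, with $\psi(0)=0$ and $\psi(1)=\infty$. For complex $z$,

$$\log|1+z|\ge\log^+|z|-\psi(|z|),\qquad\text{and}\qquad\int_0^\infty\psi(x)\frac{dx}{x}=\frac{\pi^2}{3}.$$

Define $L_K(\gamma)=\sum_{k<K}\sum_\nu\psi(\gamma|\nu|)$, where $\nu$ runs over the $d$ eigenvalues of $M_k$. Scale invariance of $d\gamma/\gamma$ gives (11). Also,

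$$\log|\det\Phi_{K,0}|\ge\sum_{k<K}\log^+\big(\gamma\,r_\sigma(M_k)\big)-L_K(\gamma).$$

Choose $\delta\in(0,1)$ with $\Lambda_2:=\Lambda_0^{1-\delta}/\Lambda_1>1$. At least $\delta K/J-2$ windows lie in $[(1-\delta)K,K)$. By (14), for $\gamma\ge\Lambda_1^{-K}$ each contributes at least $K\log\Lambda_2-\log(Jd)$ to the sum. This proves (12). ■

*Proof of Theorem 1(b) and of the limit:* By (11), the set where $L_K>K^{3/2}$ has measure at most $\pi^2d/(3\sqrt K)$. For $\gamma\ge\Lambda_1^{-K}$ outside it, and $K$ large, (12) gives

$$r_\sigma(\Phi_{K,0})\ge|\det\Phi_{K,0}|^{1/d}\ge e^{cK^2}.$$

An episode follows the path of Lemma 4 with probability at least $e^{-CK}$. Consider the event that the first $t$ episodes all do so. It shows that the linear part of the map $Y^0\mapsto Y^t$ has mean square norm at least $(e^{-CK+2cK^2})^t$. For large $K$ this diverges with $t$, so $\gamma$ is unstable.

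The interval $[\Lambda_1^{-K},2\Lambda_1^{-K}]$ has measure $\log2$, so $\gamma_K^*\le2\Lambda_1^{-K}$ for large $K$. Let $\Lambda_1\uparrow\Lambda$ and combine with part (a). When $\Lambda=1$, use $\gamma_K^*\le1$ instead. ■

*Proof of Theorem 2(b):* Step $k$ of episode $t$ multiplies $1+\|Y\|$ by at most $1+\gamma_tC^{k+1}$. Hence $\log(1+\|Y^t\|)$ is at most a constant, depending on $t$, times the square of the longest of the first $t$ episode lengths. The upper bound in (4) follows from (R).

For the lower bound, fix $\Lambda_1\in(1,\Lambda)$ and the path of Lemma 4. Let $\Gamma$ consist of the number $1$ and all $\gamma$ for which $L_{2^m}(\gamma)>2^{3m/2}$ infinitely often. It is null by (11) and the Borel–Cantelli lemma. For $\gamma\notin\Gamma$, monotonicity gives $L_K(\gamma)\le(2K)^{3/2}$ for large $K$. Therefore

$$\|\Phi_{K,0}(\gamma)\|\ge e^{cK^2}\quad\text{for all large }K. \tag{15}$$

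We need an elementary fact. Let $T_K$ be affine maps between two fixed finite-dimensional spaces, whose linear parts have norm at least $e^{cK^2}$ for large $K$. Then, for almost every $z$, we have $\|T_Kz\|\ge e^{cK^2/2}$ for all large $K$. Indeed, the points violating this inequality lie in a slab of width $O(e^{-cK^2/2})$, and Borel–Cantelli applies in each ball.

*Fixed $G$.* Apply this fact to the map $Y^0\mapsto Y^1$ produced by the first $K$ steps of the path. For almost every $Y^0$ we obtain

$$\mathbb P(\|Y^1\|\ge e^{cK^2})\ge e^{-CK}\quad\text{for all large }K. \tag{16}$$

*Fixed $Y^0$.* Note that $N\ge2$, since a single MSS mode has $\hat\rho<1$. For each possible transition $(i,j)$, let $T_K^{ij}(G)$ be the value of $Y^2$ after the one-step episode $(i,j)$ followed by the first $K$ steps of the path. It is affine in $G$. If $\iota_i$ places a matrix in component $i$, the linear part of $T_K^{ij}-T_K^{i'j'}$ is

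$$G\longmapsto\gamma_1\Phi_{K,0}(\gamma_2)\big(\iota_iG_j-\iota_{i'}G_{j'}\big).$$

By irreducibility, for every $i$ there are transitions $(i,j)$ and $(i',j')$ with $j'\ne j$. Varying $G_j$ alone shows that the linear part of the tuple $(T_K^{ij})_{ij}$ has norm at least $\gamma_1\|\Phi_{K,0}(\gamma_2)\|/(2N)$. By (15) and the elementary fact, (16) holds with $Y^2$ in place of $Y^1$, for almost every $G$.

*Later episodes.* Fix a transition $(i,j)$ with $i\ne j$. With positive probability, every remaining episode up to $t$ consists of this single step. Such an episode acts by an invertible affine map, since its linear part has eigenvalues $1$ and $1-\gamma\ne0$. So (16) holds for $Y^t$, with constants depending on $t$. Taking $K$ of order $\sqrt{\log x}$ completes the proof. ■

*Proof of Corollary 1:* We have $\mathbb E\|A_w\|^4\le\max_w\|A_w\|^2\cdot\mathbb E\|A_w\|^2$. By (1) and (2), $r_\sigma(\mathcal H)\le\alpha\hat\rho^2$. Thus $\lambda\le\hat\rho^{-1}$ implies $\lambda^2r_\sigma(\mathcal H)\le\alpha<1$. ■

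*Proof of Corollary 2:* The equivalence follows from Theorem 2, because $\gamma_t=a/t$ avoids $\Gamma$ for almost every $a>0$.

Blondel and Tsitsiklis [18] proved that it is undecidable whether two given rational square matrices $S_1,S_2$ have joint spectral radius at most one. Take $A_1=2S_1$, $A_2=2S_2$, $A_3=0$, $G_i=I$ and $\lambda=1/4$. Let every row of $P$ be $(\varepsilon,\varepsilon,1-2\varepsilon)$. Here $\varepsilon>0$ is rational and $2\varepsilon a^4<1$, where $a\ge1$ is a rational bound on $\|A_1\|$ and $\|A_2\|$.

This loop is MSS and has $r_\sigma(\mathcal H)<1$. Moreover, $\lambda\hat\rho^2$ is the square of the joint spectral radius of $\{S_1,S_2\}$. Deciding the property would therefore solve the problem of [18]. ■

*Remark 2:* These results are compatible with almost sure convergence, since the damaging episodes are rare. Also, for fixed $K$ and Robbins–Monro stepsizes, the online scheme does converge in mean square: $B$ is bounded, so the guard is eventually inactive and the proof of Theorem 3 applies.

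*Remark 3:* The exponent in (4) is the one known for the area under an excursion of a random walk with negative drift [19]. Informally, the offline scheme responds to the height of the excursion of $\log(\lambda^k\|\Upsilon_i^k\|^2)$, and the online scheme responds to its area.

## IV. Example: Samuelson's Macroeconomic Model

Consider the model of [1, Sec. IV], whose transition matrix is

$$P=\begin{bmatrix}0.67&0.17&0.16\\0.30&0.47&0.23\\0.26&0.10&0.64\end{bmatrix}.$$

In place of the optimal gain used there, take $F_1=[2.5,\,-3.2]$, $F_2=[4.05,\,-3.5]$ and $F_3=[-5.55,\,4.2]$. The closed loop is

$$A_1=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad A_2=\begin{bmatrix}0&1\\-\frac14&1\end{bmatrix},\quad A_3=\begin{bmatrix}0&1\\-\frac14&-1\end{bmatrix}.$$

Every mode has spectral radius at most $1/2$. To check MSS, take

$$V_1=V_2=\begin{bmatrix}0.15&0\\0&1\end{bmatrix},\qquad V_3=\begin{bmatrix}0.15&0.1\\0.1&1\end{bmatrix}.$$

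Each $V_i-\mathcal T(V)_i$ has diagonal entries above $0.1$ and off-diagonal entries below $0.07$ in modulus, so it is positive definite. The gain is thus a legitimate initial policy for Algorithm 1 of [1].

The product $A_2A_3$ has spectral radius $(3+2\sqrt2)/4$. After conjugation by $\operatorname{diag}(1/2,1)$, the same number bounds each $\|A_i\|^2$. Hence $\hat\rho=(1+\sqrt2)/2$, and the online threshold is

$$\lambda=12-8\sqrt2\approx0.686 .$$

For $0.687\le\lambda\le0.828$, Corollary 1 shows that the condition of [1], [2] holds. In this range, under (R), the offline iterates converge in mean square, while the online iterates generically have no moments. No single mode reveals the problem, which is caused by the alternation of modes 2 and 3.

## V. Example: A Persistent Actuator Fault

Suppose that $p_{ii}>0$ and $A_iv=\nu v$, with $\lambda|\nu|^2>1$. If $\nu$ is an uncontrollable eigenvalue of a failure mode, this happens for every gain. Along an episode that remains in mode $i$, equation (3) multiplies the quantity

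$$v^*Y_iv+\frac{v^*G_iv}{|\nu|^2-1}$$

by

$$\prod_{k<K}\Big(1+\gamma(|\nu|^2-1)(\lambda|\nu|^2)^k\Big)\quad\text{online},\qquad 1+\gamma(|\nu|^2-1)\sum_{k<K}(\lambda|\nu|^2)^k\quad\text{offline}.$$

Under (R), if $G_i\succ0$ and $Y^0=0$, the online iterate $Y^1$ therefore has no moments for *any* $\gamma_1>0$.

For a numerical instance, let $x^{k+1}=5x^k+u^k$ when the actuator works and $x^{k+1}=5x^k$ when it fails. Let failures be independent with probability $0.02$, let $\mu$ be uniform, and use $u^k=-5x^k$ in the working mode. The loop is MSS, since $0.02\cdot25<1$.

Take the values $\lambda=0.1$, $K=10$ and $\gamma=0.1$ from the experiments of [1]. Then $\lambda^2r_\sigma(\mathcal H)=0.125$, but $\lambda\hat\rho^2=2.5$. An episode consisting entirely of failures has probability $5.12\times10^{-18}$.

| Scheme | Factor on this episode | Probability × factor² |
|---|---|---|
| Offline | about $1.5\times10^4$ | about $1.2\times10^{-9}$ |
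| Online | more than $5\times10^{21}$ | more than $10^{26}$ |

This episode is negligible offline. By itself, it makes the constant stepsize $0.1$ unstable online. An experiment with a hundred repetitions would almost certainly never encounter it.

## VI. Concluding remarks

For the evaluation of a fixed stabilizing gain under Assumption 1, immediate updating replaces a fourth-moment condition on the jump system by a worst-case one. The quantity $\lambda\hat\rho^2$ determines both the exponential rate at which the critical stepsize shrinks with the episode length and, for lengths of type (R), whether moments survive. The guarded scheme keeps the updates at every transition and is covered by the condition of Costa and Aya.

We have not determined whether the exceptional set of stepsizes in Theorem 2(b) can be removed in general, nor the sharp constants in (4). Termination rules that depend on the trajectory, and the effect of these tails on the policy improvement step, are also left for future work.

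## References

[1] R. L. Beirigo, M. G. Todorov, and A. M. S. Barreto, "Online TD(λ) for discrete-time Markov jump linear systems," in *Proc. IEEE Conference on Decision and Control*, 2018.

[2] O. L. V. Costa and J. C. C. Aya, "Monte Carlo TD(λ)-methods for the optimal control of discrete-time Markovian jump linear systems," *Automatica*, vol. 38, pp. 217–225, 2002.

[3] O. L. V. Costa, M. D. Fragoso, and R. P. Marques, *Discrete-Time Markov Jump Linear Systems*. Springer, 2005.

[4] Y. Sattar, Z. Du, D. A. Tarzanagh, L. Balzano, N. Ozay, and S. Oymak, "Identification and adaptive control of Markov jump systems: Sample complexity and regret bounds," arXiv:2111.07018.

[5] J. P. Jansch-Porto, B. Hu, and G. Dullerud, "Policy optimization for Markovian jump linear quadratic control: Gradient-based methods and global convergence," arXiv:2011.11852.

[6] D. P. Bertsekas and J. N. Tsitsiklis, *Neuro-Dynamic Programming*. Athena Scientific, 1996.

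[7] T. Jaakkola, M. I. Jordan, and S. P. Singh, "On the convergence of stochastic iterative dynamic programming algorithms," *Neural Computation*, vol. 6, pp. 1185–1201, 1994.

[8] B. Hu and U. A. Syed, "Characterizing the exact behaviors of temporal difference learning algorithms using Markov jump linear system theory," in *Advances in Neural Information Processing Systems*, 2019.

[9] A. Durmus, E. Moulines, A. Naumov, S. Samsonov, and H.-T. Wai, "On the stability of random matrix product with Markovian noise: Application to linear stochastic approximation and TD learning," arXiv:2102.00185.

[10] S. Agrawal, S. T. Maguluri, and M. Zubeldia, "Concentration of general stochastic approximation under heavy-tailed Markovian noise," arXiv:2605.20999.

[11] H. H. Nguyen, Q. D. T. Nguyen, D. A. Nguyen, and S. T. Maguluri, "Almost sure convergence of stochastic approximation: An interplay of noise and step size," arXiv:2602.10580.

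[12] H. van Seijen, A. R. Mahmood, P. M. Pilarski, M. C. Machado, and R. S. Sutton, "True online temporal-difference learning," *J. Mach. Learn. Res.*, vol. 17, 2016.

[13] H. Yu, "Least squares temporal difference methods: An analysis under general conditions," *SIAM J. Control Optim.*, vol. 50, pp. 3310–3343, 2012.

[14] V. Kozyakin, "The Berger–Wang formula for the Markovian joint spectral radius," *Linear Algebra Appl.*, vol. 448, pp. 315–328, 2014.

[15] M. A. Berger and Y. Wang, "Bounded semigroups of matrices," *Linear Algebra Appl.*, vol. 166, pp. 21–27, 1992.

[16] R. Jungers, *The Joint Spectral Radius: Theory and Applications*. Springer, 2009.

[17] G.-C. Rota and G. Strang, "A note on the joint spectral radius," *Indag. Math.*, vol. 22, pp. 379–381, 1960.

[18] V. D. Blondel and J. N. Tsitsiklis, "The boundedness of all products of a pair of matrices is undecidable," *Systems Control Lett.*, vol. 41, pp. 135–140, 2000.

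[19] E. Perfilev and V. Wachtel, "Local asymptotics for the area under the random walk excursion," arXiv:1708.06189.
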